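# The optimal body-order overhead of Hamiltonian learning with Pauli pulses

Claude

*Autonomous unpublished manuscript*

Interleaving an unknown time evolution with Pauli pulses is among the simplest ways of learning a Hamiltonian at the Heisenberg limit [1]. Combined with compressed sensing, it recovers a $k$-body Hamiltonian with $M$ unknown terms to $\ell_2$ error $\epsilon$ in a total evolution time nearly linear in $M/\epsilon$. The prefactor, however, is exponential in the body order. It is $9^k$ for Ma, Flammia, Preskill and Tong [2]. Schreiber and Eisert [3] cover the Hamiltonian by $L=\tilde O(3^k)$ commuting sectors and obtain

$$T=\tilde O\big(L^{3/2}M/\epsilon\big), \tag{1}$$

together with sublinear-time decoding. They ask whether a better allocation of errors can lower the factor $L^{3/2}$. One may also ask whether the exponential factor disappears altogether for more elaborate pulse sequences.

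The lower bounds known to us leave this open. For arbitrary control, Shin and Tong prove $T=\Omega_k(M^{1-1/(2k)}/\epsilon)$ [4], which is sublinear in $M$. The bounds of Refs. [5–7] trade evolution time against the number of control operations, and so lose their force when pulses are unlimited. Those of Refs. [8, 9] concern testing and certification without time reversal. Closest in spirit to our construction is that of Chen, Li and Slote [7], who hide an off-diagonal term behind a strong diagonal Hamiltonian. Fast pulses can remove such a background, and we have to quantify how much signal they necessarily remove with it.

**Our contribution.** We show that the optimal worst-case overhead for Pauli pulses has exponential base $\sqrt3$. For every $\eta\in(0,1)$ and all large $k$, any protocol whose only control during the evolution consists of Pauli pulses needs

$$T\ \ge\ (\sqrt3-\eta)^k\,M/\epsilon. \tag{2}$$

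This holds for $\|H\|\le1$, at least $2^{\eta k}$ qubits, sparsities $C^k\le M\le2^{k^2/C}$ and errors $\epsilon\le C^{-k}$, where $C$ depends only on $\eta$. The protocol may use arbitrarily fast pulses, entangled probes and measurements, and classical adaptivity. It may not measure during the evolution or keep quantum memory between experiments.

Conversely, an adaptive protocol built from the primitive of Ref. [3] learns every $M$-term $k$-body Hamiltonian with $\|H\|\le1$ in time $\tilde O(3^{k/2}(M+27^k)/\epsilon)$. For $M\ge27^k$, the factor $L^{3/2}$ in Eq. (1) can therefore be lowered to $L^{1/2}$, and no smaller power of $L$ is possible in general. Throughout, $\tilde O$ hides polynomials in $k$, $\log n$, $\log M$ and $\log(1/\epsilon)$.

The lower bound rests on a sparse diagonal spin glass. Under every Pauli pulse sequence, its mean-square response to a suitable family of $k$-body terms is at most about $3^{-k}$ of the ideal value. Pulses that leave the spin glass in place let it dephase these terms, while pulses that cancel it average them away.

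## I. Setting and access model

Let $H=\sum_P\mu_PP$ act on $n$ qubits, with $\|H\|\le1$ and at most $M$ non-identity Pauli terms, each of weight $|P|\le k$. A protocol *learns* $H$ if it outputs $\hat\mu$ with $\|\hat\mu-\mu\|_2\le\epsilon$ with probability at least $2/3$.

A *Pauli-pulse protocol* is a finite sequence of experiments. Each experiment has three stages.

1. An arbitrary state of the system and a reference is prepared.
2. The system evolves under $H$, interrupted at finitely many arbitrary times by instantaneous Pauli strings.
3. An arbitrary joint measurement is made.

All choices may depend on classical randomness and earlier outcomes. The cost $T$ is the worst-case total evolution time. This class contains the protocols of Refs. [2, 3].

Let $F(t)=X^{a(t)}Z^{a'(t)}$ be, up to a phase, the product of the pulses applied before time $t$. After absorbing the last value of $F$ into the measurement, the system evolves under $F(t)^\dagger HF(t)$. For a background $H_0$, let $U_0(t)$ be the corresponding propagator. The *response* to a Pauli string $P$ over a window $[0,t_1]$ is

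$$G_P=\int_0^{t_1}U_0(t)^\dagger F(t)^\dagger PF(t)U_0(t)\,dt. \tag{3}$$

We fix the following parameters for Sects. II–V. Given $\delta\in(0,1/2)$, choose an integer $g\ge3$ with $2^{-\delta g}\le\delta^2/4$. Put $h=20g$, and choose $\kappa>0$ with $(8\kappa)^{1/(2h)}\le\delta^2/4$. Let $k$ be even and sufficiently large in terms of $\delta$, and let $n\in[2^{\delta k},2^{\delta k+1}]$ be a multiple of $k^2$. Set

$$\tau=n^{12g},\qquad \vartheta=n^{-g}\le(\delta^2/4)^k.$$

Implied constants may depend on $\delta$. Every polynomial in $k$ is $n^{o(1)}$.

For a tuple $c\in[n]^r$, let $e(c)\in\mathbb F_2^n$ be the sum of the corresponding unit vectors, and put $\chi_c(a)=(-1)^{a\cdot e(c)}$. For a nonnegative measure $\nu$ and a function $E$ on $\mathbb F_2^n$, write

$$\hat\nu(c)=\int\chi_c\,d\nu,\qquad \theta_\nu(b)=\int E(b+a)\,d\nu(a).$$

If $H_0=\sum_bE(b)|b\rangle\langle b|$ and $\nu$ records the time that $a(t)$ spends at each point, then $\theta_\nu(b)$ is the phase accumulated by $|b\rangle$.

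## II. A dephasing background

Let $\mathcal E\subseteq[n]^h$ consist of tuples with distinct entries. A tuple $c$ *meets* $\mathcal E$ if some $h$ of its entries, in some order, form a member of $\mathcal E$. A set $C\subseteq[n]$ is *$\mathcal E$-sparse* if $|\mathcal E\cap C^h|\le\kappa n^h$.

The next lemma assigns such a set $\mathcal E$ to every $\nu$. Flips that meet it are dephased, and on its sparse sets the pulses must have averaged out almost all $k$-fold parities.

**Lemma 1 (Dephasing).** *There is a real linear combination $E$ of at most $n^{42g}$ characters $\chi_c$, $c\in[n]^k$, with $\|E\|_\infty\le2\sqrt n$ and the following property. For every measure $\nu$ of mass at most $\tau$, there is a set $\mathcal E$ as above such that:*

*(i) For all $r\le k$, $b\in\mathbb F_2^n$ and $\alpha\in\{0,\pm1\}^n$,*

$$\Big|\mathbb E_{c\in[n]^r}\,\mathbf 1[c\text{ meets }\mathcal E]\;\alpha_{c_1}\cdots\alpha_{c_r}\,e^{i\theta_\nu(b+e(c))}\Big|\le3k^h\vartheta.$$

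*(ii) For every $\mathcal E$-sparse set $C$,*

$$\mathbb E_{c\in[n]^k}\,\mathbf 1[c\in C^k]\,|\hat\nu(c)|\le\tau(\delta^2/3)^k.$$

*Proof.* Let $\mathcal N_K$ be the set of sums of at most $K$ point masses of weight $\tau/K$, so that $|\mathcal N_K|\le e^{nK}$. Given $\nu$ and at most $e^n$ real functions $f$, some $\nu'\in\mathcal N_K$ satisfies

$$\Big|\int f\,d(\nu-\nu')\Big|\le2\tau\|f\|_\infty\sqrt{n/K} \tag{4}$$

for all of them. To see this, draw $K$ samples from $\nu/\tau$, assigning the missing mass to an empty outcome, and apply Hoeffding's inequality [10]. This is Maurey's empirical method [11]. In this proof, $K=n^{17g}$.

*Step 1: Construction.* Split $[n]$ into $k^2$ *cells* of size $m=n/k^2$. Let $W$ be a list of $n^{22g}$ independent uniform elements of $[n]^{k-h}$, counted with multiplicity. With independent standard Gaussians $x_{u,w}$, put

$$E(b)=n^{-21g}\sum_{u\in[n]^h}\sum_{w\in W}x_{u,w}\,\chi_{(u,w)}(b).$$

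Say that $w$ *avoids* $u$ if no cell contains entries of both. For $\nu'\in\mathcal N_K$, define

$$v(u)=\frac1{|W|}\sum_{w\in W}\mathbf 1[w\text{ avoids }u]\;\hat\nu'(u,w)^2.$$

We fix $W$ with two properties.

- For all $u$ and $\nu'$, the value $v(u)$ is within $\vartheta^2\tau^2$ of the same average over all $w\in[n]^{k-h}$.
- Any given $h/2$ qubits occur together in at most a fraction $2(k/n)^{h/2}$ of the tuples $(u,w)\in[n]^h\times W$.

By Hoeffding's inequality, each instance of the first property fails with probability at most $2\exp(-2n^{18g})$, and each instance of the second with probability at most $\exp(-2n^{2g})$. A union bound shows that $W$ exists.

Write $\partial_jf(b)=f(b+e(j))-f(b)$ and $\partial_S=\prod_{j\in S}\partial_j$. Each $E(b)$ is a standard Gaussian. For $h/2\le|S|\le h$, the variance of $\partial_SE(b)$ is at most $2\cdot4^h(k/n)^{10g}$. Hence, with probability $1-o(1)$,

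$$\|E\|_\infty\le2\sqrt n,\qquad \|\partial_SE\|_\infty\le n^{-5g+1/2+o(1)}$$

for all these $S$. On this event, apply Eq. (4) to all characters and all translates of the functions $\partial_SE$. Since $g\ge3$, every $\nu$ has an approximation $\nu'\in\mathcal N_K$ with

$$\|\hat\nu-\hat\nu'\|_\infty\le\vartheta\tau,\qquad \|\partial_S(\theta_\nu-\theta_{\nu'})\|_\infty\le2^{-h}\vartheta\quad(h/2\le|S|\le h). \tag{5}$$

Call $u\in[n]^h$ *heavy* for $\nu'$ if its entries lie in distinct cells and $v(u)\ge\vartheta^2\tau^2$. A *box* is a product of $h$ two-element sets, each contained in its own cell. For each $\nu'$, fix a maximal family of disjoint boxes of heavy tuples, and let $\mathcal E$ be its union. For given $\nu'$, this choice does not depend on the Gaussians. We assign to $\nu$ the set $\mathcal E$ of its approximation.

A theorem of Erdős [12] states that, for fixed $h,\kappa$ and large $m$, every subset of $[m]^h$ of density at least $\kappa$ contains a product of $h$ two-element sets. Thus at most $\kappa n^h$ heavy tuples lie outside $\mathcal E$.

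*Step 2: Independent phases on boxes.* Fix $\nu'$, $b$, a product $D$ of $h$ distinct cells, and a function $\varphi$ supported on $D\cap\mathcal E$ with $|\varphi|\le1$. We claim that

$$\Pr\Big[\big|\mathbb E_{u\in D}\,\varphi(u)e^{i\theta_{\nu'}(b+e(u))}\big|>2\vartheta\Big]\le4\exp\big(-2^{-h-2}\vartheta^2m^h\big). \tag{6}$$

Consider the variables $x_{u,w}$ with $u\in D$ and $w$ avoiding $u$. Their contribution to $\theta_{\nu'}(b+e(u'))$, for $u'\in D$, is

$$\sum_{u\in D}\bar x_u\prod_{l=1}^h\big(1-2\cdot\mathbf 1[u_l=u_l']\big). \tag{7}$$

Here the $\bar x_u$ are independent centered Gaussians of variance $v(u)/n^h$. On $\mathcal E$, this variance is at least $\vartheta^{-2}$.

For each chosen box $Q\subseteq D$, give the two elements of each factor opposite signs. Let $s_Q$ be the product of these signs, extended by zero outside $Q$. The vectors $2^{-h/2}s_Q$ are orthonormal. In distribution, we may therefore write

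$$\bar x=\bar x'+\sum_Q\gamma_Q\,2^{-h/2}s_Q,$$

where the $\gamma_Q$ are centered Gaussians of variance $\vartheta^{-2}$, independent of each other and of everything else.

The linear map in Eq. (7) sends $s_Q$ to $(-2)^hs_Q$. Hence $\gamma_Q$ adds $\pm2^{h/2}\gamma_Q$ to the phase at each point of $Q$ and changes no other phase in $D$. Conditioned on everything but the $\gamma_Q$, the sums over the boxes are independent. Each has modulus at most $2^h$ and mean of modulus at most $2^h\exp(-\vartheta^{-2})\le2^h\vartheta$. There are at most $(m/2)^h$ boxes, so Hoeffding's inequality for the real and imaginary parts gives Eq. (6).

*Step 3: Proof of (i).* Order the at most $k^h$ lists of $h$ distinct positions in $c$. Split the event that $c$ meets $\mathcal E$ according to the first list that witnesses it. For each list, condition on the entries of $c$ at the other positions, and on the cells of the entries $u$ at the listed positions.

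Each nonzero conditional average has the form $\mathbb E_{u\in D}\,\varphi_0(u)e^{i\theta_\nu(b'+e(u))}$, with $|\varphi_0|\le1$ and $\varphi_0$ supported on $\mathcal E$. Given $\nu'$, there are at most $6^nn^kk^{O(1)}\le e^{2n}$ possibilities for $(D,b',\varphi_0)$, including all choices of $r$ and $\alpha$.

To pass from $\nu$ to $\nu'$, apply the identity

$$f(b'+e(u))=\sum_{J\subseteq[h]}\partial_{u_J}f(b')$$

to $f=\theta_\nu-\theta_{\nu'}$, where $u_J$ collects the entries at the positions in $J$. By Eq. (5), each term with $|J|\ge h/2$ has modulus at most $2^{-h}\vartheta$. Round every other term modulo $2\pi$ to a fixed grid of spacing at most $2^{-h}\vartheta$. This approximates $f(b'+e(u))$ modulo $2\pi$ to within $\vartheta$ by

$$\sum_{|J|<h/2}f_J(u_J).$$

There are at most $\exp(n^{10g})$ collections of grid-valued functions $f_J$.

Apply Eq. (6) to every $\varphi=\varphi_0\exp(i\sum_Jf_J)$ and every $\nu'$. There are $\exp(O(n^{17g+1}))$ events, each of probability at most $\exp(-n^{18g-o(1)})$. We may thus fix Gaussians for which none of them occurs and the bounds of Step 1 hold. Every conditional average then has modulus at most $3\vartheta$, which proves (i).

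*Step 4: Proof of (ii).* In a uniform $c\in[n]^k$, mark $q=\lfloor k/h\rfloor$ disjoint groups of $h$ positions. Call a group *crowded* if one of its entries shares a cell with another entry of $c$. Every $c\in C^k$ falls under one of three cases.

- At least $q/2$ groups are crowded. Then at least $q/4$ entries fall into a previously occupied cell. This has probability at most $2^kk^{-q/4}$.
- At least $q/2$ groups are heavy and lie in $C^h$. Since $C^h$ contains at most $2\kappa n^h$ heavy tuples, this has probability at most $2^q(2\kappa)^{q/2}$.
- Some group $u$ is neither crowded nor heavy. Then $v(u)<\vartheta^2\tau^2$, and the other entries avoid $u$. The function $\hat\nu'(c)$ is symmetric in the entries of $c$. By the first property of $W$ and the Cauchy–Schwarz inequality, each group contributes at most $\sqrt2\,\vartheta\tau$ to the average of $|\hat\nu'(c)|$.

Together with Eq. (5), this bounds the average in (ii) by

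$$\tau\big(2^kk^{-q/4}+(8\kappa)^{q/2}+(2q+1)\vartheta\big)=O\big(\tau k(\delta^2/4)^k\big).$$

For large $k$, this is at most $\tau(\delta^2/3)^k$. ∎

## III. Counting the surviving flips

The flips that escape dephasing are confined to a few sparse sets. The argument is an elementary case of the hypergraph container method [13, 14], which we prove in the form needed.

**Lemma 2 (Surviving flips).** *Let $\mathcal E\subseteq[n]^h$ consist of tuples with distinct entries. Let $\Gamma\subseteq[n]$ and $p\ge\delta$, and suppose that $|C\cap\Gamma|\le pn$ for every $\mathcal E$-sparse $C$. Then, for $r\le k$,*

$$\Pr_{c\in[n]^r}\big[c\in\Gamma^r\text{ and }c\text{ does not meet }\mathcal E\big]\le k^{O(1)}p^r.$$

*Proof.* Take a tuple $c$ that does not meet $\mathcal E$. Start from $C=[n]$, and repeat the following round until $C$ is sparse.

Call a prefix in $[n]^l$ *rich* if at least a fraction $\kappa2^{-l}$ of its $n^{h-l}$ completions lie in $\mathcal E\cap C^h$. The empty prefix is rich. By averaging, a rich prefix of length $l<h$ has at least $\kappa2^{-l-1}n$ rich one-step extensions, all by elements of $C$.

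Extend the empty prefix by entries of $c$ for as long as it can be kept rich. This stops before length $h$, because $c$ does not meet $\mathcal E$. Delete from $C$ all qubits that give a rich extension of the final prefix. This removes at least $\kappa2^{-h}n$ qubits and no entry of $c$.

There are at most $2^h/\kappa$ rounds. The final sparse set is determined by the $O(1)$ entries that were used and their division into rounds. The positions of these entries and their division can be specified in $k^{O(1)}$ ways. Given this record and the values at the recorded positions, every other entry must lie in a fixed set $C\cap\Gamma$. This has probability at most $p^r\delta^{-O(1)}$. ∎

## IV. Response bound for one window

Put

$$\omega=\Big(\frac{1+5\delta}3\Big)^{k/2},\qquad \tau_0=8\sqrt n\,\tau.$$

**Theorem 1 (One-window response).** *With the parameters of Sect. I, let $n^{42g}\le N\le3^k\binom nk$. There are a traceless diagonal $k$-body Hamiltonian $H_0$, with at most $n^{42g}$ terms and $\|H_0\|\le1/2$, and a set $\mathcal S$ of $N$ weight-$k$ Pauli strings, such that every Pauli pulse sequence on a window of length at most $\tau_0$ satisfies*

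$$\Big\|\frac1N\sum_{P\in\mathcal S}G_P^2\Big\|\le\omega^2\tau_0^2. \tag{8}$$

*Proof.* We prove the bound for $H_0=\sum_bE(b)|b\rangle\langle b|$ and windows of length $t_1\le\tau$, with $\tau$ in place of $\tau_0$. The theorem follows by dropping the identity component, dividing by $8\sqrt n$ and rescaling time.

For $P\propto X^eZ^f$, Eq. (3) gives $G_P|b\rangle=G_P(b)P|b\rangle$, where

$$G_P(b)=\int_0^{t_1}(-1)^{a(t)\cdot f+a'(t)\cdot e}\exp\Big(i\int_0^t\big[E(b+e+a(t'))-E(b+a(t'))\big]dt'\Big)\,dt.$$

Thus $G_P^2=G_P^\dagger G_P$ is diagonal, and it suffices to bound the average of $|G_P(b)|^2$ for each $b$.

For $s<t$, let $\Delta=a(s)+a(t)$ and $\zeta=a'(s)+a'(t)$, and let $\nu$ be the occupation measure of $a$ on $[s,t]$. For any distribution of $P$,

$$\mathbb E_P|G_P(b)|^2=2\,\mathrm{Re}\iint_{s<t}e^{-i\theta_\nu(b)}\,\mathcal K(s,t)\,ds\,dt, \tag{9}$$

where

$$\mathcal K(s,t)=\mathbb E_P\,(-1)^{\Delta\cdot f+\zeta\cdot e}\,e^{i\theta_\nu(b+e)}.$$

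*Step 1: A bound at fixed times.* First let $P$ be, up to a phase, a product of $k$ independent factors, each a uniform $X$, $Y$ or $Z$ on a uniform qubit. Define

$$\Gamma=\{j:\Delta_j=0\},\qquad \alpha_j=(-1)^{\zeta_j}\mathbf 1[j\in\Gamma],\qquad \rho=\frac1n\sum_j(-1)^{\Delta_j}.$$

A factor $Z$ contributes $\rho/3$ to $\mathcal K$. The factors $X_j$ and $Y_j$ together contribute $2\alpha_j/3$ and flip qubit $j$. Hence

$$\mathcal K(s,t)=\sum_{r=0}^k\binom kr\Big(\frac\rho3\Big)^{k-r}\Big(\frac23\Big)^r\,\mathbb E_{c\in[n]^r}\,\alpha_{c_1}\cdots\alpha_{c_r}\,e^{i\theta_\nu(b+e(c))}.$$

Take $\mathcal E$ from Lemma 1, and split each average according to whether $c$ meets it. For any $p$ satisfying the hypothesis of Lemma 2, we obtain

$$|\mathcal K(s,t)|\le3k^h\vartheta+k^{O(1)}\Big(\frac{|\rho|+2p}3\Big)^k. \tag{10}$$

*Step 2: Almost all times are balanced.* Fix $s$. We show that $|\rho|+2p\le1+4\delta$ can be achieved for all $t$ outside a set of measure $3^{-k}\tau/\delta$.

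For $B\subseteq[n]$, let

$$\beta_B(t)=\frac1n\sum_{j\in B}(-1)^{a_j(s)+a_j(t)}.$$

Suppose $C$ is sparse for the set $\mathcal E$ belonging to $[s,t]$. By Lemma 1(ii), every $B\subseteq C$ satisfies

$$\int_s^t\beta_B(t')^k\,dt'=\mathbb E_{c\in[n]^k}\mathbf 1[c\in B^k]\,\chi_c(a(s))\,\hat\nu(c)\le\tau(\delta^2/3)^k. \tag{11}$$

The integrand is nonnegative because $k$ is even. For an arbitrary $C\subseteq[n]$, let $t(C)$ be the largest $t\in[s,t_1]$ at which this inequality holds for all $B\subseteq C$.

Go through all subsets $C$ in order of decreasing $t(C)$, maintaining a set $A$ that is initially empty. Whenever $|C\setminus A|\ge\delta n$, add the *piece* $B=C\setminus A$ to $A$. There are at most $1/\delta$ pieces.

Call $t$ *exceptional* if $|\beta_B(t)|>\delta^2$ for some piece $B$ that came from a set $C$ with $t(C)\ge t$. By Eq. (11) and Markov's inequality, each piece makes a set of times of measure at most $3^{-k}\tau$ exceptional.

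For a non-exceptional $t$, let $A_t$ be the union of the pieces coming from sets with $t(C)\ge t$. Then $|\beta_{A_t}(t)|\le\delta$. Consequently,

$$|\rho|\le1-\frac{|A_t|}n+\delta,\qquad \frac{|A_t\cap\Gamma|}n\le\frac{|A_t|}{2n}+\frac\delta2.$$

Every $C$ that is sparse for $[s,t]$ has $t(C)\ge t$, and so $|C\setminus A_t|<\delta n$. We may therefore take $p=|A_t|/(2n)+3\delta/2$, which gives $|\rho|+2p\le1+4\delta$.

At exceptional times we use $|\mathcal K|\le1$. Equations (9) and (10) now yield

$$\mathbb E_P|G_P(b)|^2\le k^{O(1)}\Big(\frac{1+4\delta}3\Big)^k\tau^2. \tag{12}$$

With probability at least $1/2$, the $k$ factors of $P$ act on distinct qubits. Conditioning on this event shows that Eq. (12) also holds for a uniform weight-$k$ string.

*Step 3: Sparsification.* Let $\mathcal S$ be a uniform set of $N$ weight-$k$ strings. By Eq. (4) with $K'=n^{26g+3}$, every $\theta_\nu$ is uniformly within $\vartheta$ of some $\theta_{\nu''}$ with $\nu''\in\mathcal N_{K'}$.

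Fix $(\nu'',b,\Delta,\zeta)$. Hoeffding's inequality also holds for sampling without replacement [10]. Hence restricting the average in $\mathcal K$ to $\mathcal S$ changes it by more than $\vartheta$ with probability at most $4\exp(-N\vartheta^2/4)$. There are at most $8^n\exp(n^{26g+4})$ choices, whereas $N\vartheta^2\ge n^{40g}$.

For some $\mathcal S$, the average in Eq. (9) therefore changes by at most $3\vartheta\tau^2$, simultaneously for all pulse sequences and all $b$. By Eq. (12), it is at most $\omega^2\tau^2$ for large $k$. ∎

## V. From one window to adaptive protocols

Theorem 1 controls the response to a perturbation that is independent of the pulses. An adaptive protocol, however, correlates its pulses with the unknown coefficients. We handle this by conditioning on a noisy copy of the coefficients that the protocol never sees. Gaussian side observations are used for a related decorrelation in Ref. [15].

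**Theorem 2 (Lower bound).** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Suppose that*

$$k\ge C,\qquad n\ge2^{\eta k},\qquad C^k\le M\le2^{k^2/C},\qquad 0<\epsilon\le C^{-k}.$$

*Then every Pauli-pulse protocol that learns all $M$-term $k$-body Hamiltonians on $n$ qubits with $\|H\|\le1$ has $T\ge(\sqrt3-\eta)^kM/\epsilon$. This holds even if the Pauli terms are known in advance.*

*Proof.* Choose $\delta<\eta/2$ so small that $2^{-\delta}\sqrt{3/(1+5\delta)}>\sqrt3-\eta$. Replacing $k$ by $k-1$ costs only a constant factor, so we take $k$ even. We use only the number of qubits fixed in Sect. I, again denoted by $n$. The others are idle and become part of the reference.

Apply Theorem 1 with $N=\lceil M/2\rceil$. For large $C$, its hypothesis holds, and moreover

$$n^{42g}+N\le M,\qquad \epsilon\le\omega^2/(n\tau_0).$$

*Step 1: The prior.* For $y\in\mathbb R^{\mathcal S}$, write $V_y=\sum_Py_PP$. Let $\xi$ have independent centered Gaussian entries of variance $20\epsilon^2/N$. The tail bound for matrix Gaussian series [16, Theorem 4.1] gives

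$$\Pr[\|V_\xi\|\ge x]\le2^{n+1}\exp\big(-x^2/(40\epsilon^2)\big).$$

Hence some $\Lambda=O(\epsilon\sqrt n)$ satisfies $\Pr[\|V_\xi\|\le\Lambda]\ge1/2$ and $\mathbb E\|V_\xi\|^4\le\Lambda^4$. Let $y$ be an independent copy of $\xi$ conditioned on $\|V_y\|\le\Lambda$. Since $\Lambda\le1/2$, the Hamiltonian $H_0+V_y$ is admissible. Run the protocol on it, call the transcript $Y$, and put $\tilde y=y+\xi$.

*Step 2: Sensitivity of one experiment.* Fix an experiment of duration $t$ and purify its probe. Let $\psi(y)$ be its state before measurement. For fixed $y$ in the support of the prior, put

$$d^2=\mathbb E_\xi\|\psi(y+\xi)-\psi(y)\|^2.$$

Every fixed unit vector $\phi$ has $\mathbb E\|V_\xi\phi\|^2=20\epsilon^2$. Duhamel's formula therefore gives $d\le\sqrt{20}\,\epsilon t$.

For $t\ge\tau_0$, split the experiment into at most $2t/\tau_0$ windows of length at most $\tau_0$. In the interaction picture of $H_0$, the two propagators of a window differ by $-i\sum_P\xi_PG_P$, up to an error of norm at most

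$$\tau_0^2\|V_\xi\|\big(2\Lambda+\|V_\xi\|\big).$$

This error has root mean square $O(\tau_0^2n\epsilon^2)=O(\omega\epsilon\tau_0)$.

Telescope over the windows so that the state $\phi$ entering each difference has evolved under $H_0+V_y$. It is then independent of $\xi$, and Eq. (8) gives

$$\mathbb E_\xi\Big\|\sum_P\xi_PG_P\phi\Big\|^2\le20\epsilon^2\omega^2\tau_0^2.$$

Summing over the windows gives $d=O(\omega\epsilon t)$. For $t<\tau_0$, we instead use $d^{3/2}=O(\epsilon t\sqrt{\epsilon\tau_0})$. In both cases, uniformly in $y$,

$$\min(1,d)^{3/2}=O(\omega\epsilon t). \tag{13}$$

*Step 3: Information gained.* Condition on the protocol's randomness and on the outcomes $Y_{<j}$. These fix the $j$-th experiment and its duration $t_j$. All its possible states lie in a subspace of dimension at most $4^n$, since they are images of one vector under operators on $n$ qubits.

Condition further on $\tilde y$, and let $\bar\rho$ be the average of $|\psi(y)\rangle\langle\psi(y)|$. Put $p=1-\langle\psi(\tilde y)|\bar\rho|\psi(\tilde y)\rangle$. By Holevo's bound, the outcome carries information about $y$ of at most

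$$S(\bar\rho)\le-p\ln p-(1-p)\ln(1-p)+p\ln4^n=O(np^{3/4}).$$

The noise $\xi$ is independent of $(y,Y_{<j})$. Given only $Y_{<j}$, the mean of $p$ is therefore at most $\min(1,\sup_yd^2)$. Concavity, Eq. (13) and the chain rule give

$$I(y:Y\mid\tilde y)\le\sum_jO(n\omega\epsilon)\,\mathbb E\,t_j=O(n\omega\epsilon T). \tag{14}$$

*Step 4: Information required.* The left side of Eq. (14) is the relative entropy between the true law and the law in which $y$ and $Y$ are drawn independently given $\tilde y$. Under the true law, the protocol estimates $y$ to within $\epsilon$ with probability at least $2/3$.

Under the second law, the estimate is a randomized function of $\tilde y$. Removing the truncation of the prior costs at most a factor $2$ in an upper bound on its success probability. Without truncation, $y$ given $\tilde y$ is Gaussian with variance $10\epsilon^2/N$ per coordinate, and the best ball is centered at its mean. The success probability is thus at most

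$$2\Pr[\chi_N^2\le N/10]\le2e^{-0.7N}.$$

Data processing gives $I(y:Y\mid\tilde y)=\Omega(N)$. By Eq. (14),

$$T=\Omega\Big(\frac M{n\omega\epsilon}\Big).$$

The claim follows from $n\le2^{\delta k+1}$ and the choice of $\delta$. ∎

The restriction on the control is what makes this family hard. With multi-qubit control, one can cancel the known $H_0$ and evolve half of a maximally entangled state $\Omega$ under $V_y$. Take the duration $t=c\epsilon/\Lambda^2$ for a small constant $c$. The state is then $\Omega-it\sum_Py_PP\Omega$, up to an error $O(c\epsilon t)$. Pure-state tomography in this $(N+1)$-dimensional subspace reaches accuracy $c\epsilon t=\Theta(1/n)$ with $O(Nn^2)$ copies. The same family is therefore learned in time $O(nM/\epsilon)$, where $n\le2^{\eta k}$ is its number of active qubits.

## VI. A matching protocol and its resource requirements

We use two ingredients of Ref. [3]. The first is the primitive of Ref. [2]. For a product basis $\beta\in\{x,y,z\}^n$, let $\lambda_b$ be the eigenvalues of the part of $H$ diagonal in $\beta$. Random Pauli pulses and GHZ-type probes estimate any $\lambda_b-\lambda_{b'}$ to precision $\xi$ in evolution time $\tilde O(1/\xi)$, with logarithmic dependence on the failure probability. The primitive is stated there for $b'=0$, and relabeling the eigenstates gives any $b'$.

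The second is a linear code $c\mapsto(g_j\cdot c)_j$ of length $O(k\log n)$. Any $c\in\mathbb F_2^n$ of weight at most $k$ can be decoded from a constant fraction of errors in expected time $\mathrm{poly}(k,\log n)$. As in Ref. [3], the $O(n)$ cost of specifying and reading out an experiment is not counted as decoding time.

**Theorem 3 (Upper bound).** *For all $n,k,M$ and $\epsilon\in(0,1)$, an adaptive Pauli-pulse protocol learns every $M$-term $k$-body Hamiltonian with $\|H\|\le1$ from $\tilde O(M+27^k)$ eigenvalue differences, with*

$$T=\tilde O\big(3^{k/2}(M+27^k)/\epsilon\big). \tag{15}$$

*Its expected decoding time is $\tilde O(3^k(M+27^k))$.*

*Proof.* We choose all logarithmic repetition counts so that the subroutines below succeed jointly with probability at least $9/10$. In particular, we analyze frequency errors clipped to their nominal precision.

*Step 1: A sketch with entrywise error.* Suppose that a query at $b$ returns an independent random variable $\mathcal O(b)$ with mean $f(b)$, and that $\mathbb E\,\mathcal O(b)^2\le V$ for uniform $b$. Then $\tilde O(1+V/\alpha^2)$ queries and operations estimate all Walsh coefficients $\hat f(c)$ with $1\le|c|\le k$ to within $\alpha$, in the form of a sparse list.

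This is the Goldreich–Levin argument [17] applied to the buckets of Ref. [3]. Take $B=2^r$ of order $C_0(1+V/\alpha^2)$ for a large constant $C_0$, a uniform linear map $\pi:\mathbb F_2^n\to\mathbb F_2^r$, and a uniform shift $a$. Form

$$Y_a(v)=\frac1B\sum_u(-1)^{u\cdot v}\,\mathcal O(a+\pi^Tu).$$

The query points are uniform and pairwise independent. Thus $(-1)^{a\cdot c}Y_a(\pi c)$ has mean $\hat f(c)$ and variance at most $V/B$.

If $|\hat f(c)|>\alpha$, the signs of $Y_{a+g_j}(\pi c)$ give the codeword of $c$ up to a global sign, each with error probability $O(1/C_0)$. By Markov's inequality, decoding every bucket with both global signs finds $c$ with probability at least $9/10$. Repetition finds all such $c$. Medians over fresh sketches estimate the candidates, and all other estimates are set to zero.

*Step 2: Halving a weighted error.* We reduce the residual iteratively, as is common in sparse recovery [18], but measure it in the norm

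$$\|x\|_*^2=\sum_P3^{-|P|}x_P^2.$$

This is the expected squared $\ell_2$ norm of the part of $x$ in a uniform sector. Suppose that $\hat\mu$ is $M$-sparse and that $x=\mu-\hat\mu$ has $\|x\|_*\le R$.

For each weight $w\le k$, draw $3^w\ell$ uniform bases. Some $\ell=\tilde O(1)$ suffices for these to cover all weight-$w$ strings. For each basis, draw one uniform reference $b'$. Let $\mathcal O(b)$ be an estimate of $\lambda_b-\lambda_{b'}$ to precision

$$\xi=R/(8\sqrt{k\ell}),$$

minus the value predicted by $\hat\mu$.

Without estimation error, $\mathcal O$ is a polynomial of degree at most $k$ whose nonconstant Walsh coefficients are the entries of $x$ in that sector. Its mean square $e_\beta$ has expectation $2\|x\|_*^2\le2R^2$ over the basis and reference. By Bonami's lemma [19], its fourth moment is at most $9^ke_\beta^2$. A median of means with $\tilde O(9^k)$ queries therefore supplies a valid bound $V=O(e_\beta+R^2)$. Pairwise independent points as in Step 1 suffice for each mean.

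Apply Step 1 with $\alpha^2=3^wR^2/(128M)$. Estimate each weight-$w$ entry of $x$ from the first basis drawn for weight $w$ that contains it. The error has two parts.

- The sketch error has weighted norm at most $R/8$ on any $2M$ coordinates.
- The bias of the frequency estimates is a function bounded by $\xi$ in each sector. By Parseval's identity, its total squared weighted norm is at most $\sum_w3^{-w}(3^w\ell)\xi^2=R^2/64$.

Add the estimates to $\hat\mu$, obtaining $z$. Let $\hat\mu'$ retain the $M$ entries with largest $3^{-|P|/2}|z_P|$. On $S=\operatorname{supp}\mu\cup\operatorname{supp}\hat\mu'$, the vector $\hat\mu'$ is a best $M$-term approximation to $z_S$ in the weighted norm. Hence

$$\|\mu-\hat\mu'\|_*\le2\|(z-\mu)_S\|_*\le R/2.$$

*Step 3: Cost.* The expected number of queries in one round is

$$\sum_{w=1}^k3^w\ell\cdot\tilde O(9^k+3^{-w}M)=\tilde O(M+27^k).$$

Start from $\hat\mu=0$ and $R=1$, which is valid because $\|\mu\|_2\le\|H\|$. After $\lceil\log_2(3^{k/2}/\epsilon)\rceil$ rounds, the $\ell_2$ error is at most $\epsilon$. Every query takes time $\tilde O(3^{k/2}/\epsilon)$. Aborting at ten times the bound on the expected total query count adds at most $1/10$ to the failure probability and gives Eq. (15).

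The values predicted by $\hat\mu$ on one affine query set follow from a Walsh–Hadamard transform in time $\tilde O(M+B)$. Finding the first basis containing a candidate takes time $\tilde O(3^k)$. Summing these costs gives the decoding bound. ∎

We may take $C\ge27$ in Theorem 2. Throughout its parameter range, provided $\log n$ and $\log(1/\epsilon)$ are polynomial in $k$, the optimal time of a Pauli-pulse protocol then obeys

$$(\sqrt3-\eta)^k\ \le\ \frac{\epsilon\,T_{\rm opt}}M\ \le\ \mathrm{poly}(k)\,(\sqrt3)^k. \tag{16}$$

## VII. Outlook

Equation (16) determines the asymptotic base, but our constants are too large to constrain small body orders. The lower bound also uses the fact that Pauli pulses keep a diagonal background diagonal. Whether general single-qubit rotations can beat the base $\sqrt3$ remains open. On the algorithmic side, it would be useful to reduce the additive term $27^k$ and to extend Theorem 3 to the instance-optimal guarantee of Ref. [3] for approximately sparse Hamiltonians.

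---

[1] H.-Y. Huang, Y. Tong, D. Fang, and Y. Su, *Physical Review Letters* **130**, 200403 (2023).

[2] M. Ma, S. T. Flammia, J. Preskill, and Y. Tong, arXiv:2410.18928 (2024).

[3] F. J. Schreiber and J. Eisert, *Learning k-body Hamiltonians via sublinear-time sparse recovery*.

[4] M. Shin and Y. Tong, arXiv:2609.26596 (2026).

[5] A. Dutkiewicz, T. E. O'Brien, and T. Schuster, *Quantum* **8**, 1537 (2024).

[6] H.-Y. Hu, M. Ma, W. Gong, Q. Ye, Y. Tong, S. T. Flammia, and S. F. Yelin, *PRX Quantum* **6**, 040315 (2025).

[7] Z. Chen, J. Li, and J. Slote, arXiv:2509.20665 (2025).

[8] F. Escudero Gutiérrez, J. Lee, and S. Zur, arXiv:2610.03205 (2026).

[9] R. R. Allen, M. C. Caro, Y. Chen, T. Gur, and A. Lowe, arXiv:2610.04996 (2026).

[10] W. Hoeffding, *Journal of the American Statistical Association* **58**, 13 (1963).

[11] G. Pisier, in *Séminaire d'Analyse Fonctionnelle 1980–1981* (École Polytechnique, 1981), exposé 5.

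[12] P. Erdős, *Israel Journal of Mathematics* **2**, 183 (1964).

[13] J. Balogh, R. Morris, and W. Samotij, *Journal of the American Mathematical Society* **28**, 669 (2015).

[14] D. Saxton and A. Thomason, *Inventiones Mathematicae* **201**, 925 (2015).

[15] A. El Alaoui and A. Montanari, *IEEE Transactions on Information Theory* **68**, 7423 (2022).

[16] J. A. Tropp, *Foundations of Computational Mathematics* **12**, 389 (2012).

[17] O. Goldreich and L. A. Levin, in *Proceedings of the 21st Annual ACM Symposium on Theory of Computing* (1989), pp. 25–32.

[18] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss, *SIAM Journal on Computing* **41**, 436 (2012).

[19] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 9.
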